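\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\def \R {\mathbb{R}}
\def \E {\mathbb{E}}
\def \K {\mathcal{K}}
\def \Y {\mathcal{Y}}
\def \Z {\mathcal{Z}}
\def \U {\mathcal{U}}
\def \V {\mathcal{V}}
\def \B {\mathcal{B}}
\def \x {\mathbf{x}}
\def \y {\mathbf{y}}
\def \z {\mathbf{z}}
\def \w {\mathbf{w}}
\def \p {\mathbf{p}}
\def \q {\mathbf{q}}
\def \ba {\mathbf{a}}
\def \bb {\mathbf{b}}
\def \bc {\mathbf{c}}
\def \br {\mathbf{r}}
\def \bu {\mathbf{u}}
\def \bv {\mathbf{v}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\DGap}{DGap}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{myDef}{Definition}
\newtheorem{assum}{Assumption}

\title{Projection-free Equilibrium Computation over Strongly Convex Sets}
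\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection-free algorithms solve a game by letting each player optimize linear functions over its strategy set. When the sets are strongly convex, a linear rate is known provided that the gradients stay away from zero. However, this condition already fails for simple bilinear games. Without it, the best dimension-free guarantees take $O(1/\epsilon)$ linear optimization steps for smooth payoffs and $\widetilde{O}(1/\epsilon^2)$ for nonsmooth ones, where $\epsilon$ is the duality gap. In this paper, we show that $O(\epsilon^{-1/2}\log\log(1/\epsilon))$ steps suffice for every payoff that is convex-concave and Lipschitz on a simple superset of the strategy sets. The main idea is to raise a penalty on infeasibility, and to keep up with each increase by one Frank-Wolfe step with line search. The method also solves monotone variational inequalities with any fixed number of players. Under strong monotonicity, it gets within distance $\xi$ of the solution in $\widetilde{O}(\xi^{-1/2})$ steps. A lower bound for deterministic algorithms shows that both exponents are optimal.
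\end{abstract}

\section{Introduction}
Robust learning, structured prediction and learning in zero-sum games all lead to problems of the form
\[\min_{\x^1\in\K^1}\max_{\x^2\in\K^2}f(\x^1,\x^2)\]
where the strategy sets $\K^1,\K^2$ are convex and the payoff $f$ is convex-concave. An algorithm has to output a feasible pair $\x=(\x^1,\x^2)$ whose duality gap
\[\DGap(\x)=\max_{\z^2\in\K^2}f(\x^1,\z^2)-\min_{\z^1\in\K^1}f(\z^1,\x^2)\]
is at most $\epsilon$. Standard methods such as mirror-prox \citep{JNT11} project onto both sets in every iteration.

When projections are expensive, one can follow Frank-Wolfe (FW) \citep{FW56} and access the sets only through linear optimization, which in a bilinear game is the computation of a best response. For smooth games over general sets, $O(1/\epsilon^2)$ such steps suffice \citep{He15}. For strongly convex sets, which include $\ell_p$ and Schatten $p$-norm balls with $p\in(1,2]$, \citet{Gidel17} obtained a linear rate by assuming that both partial gradients are bounded away from zero on $\K^1\times\K^2$. This excludes every game in which a player has an equilibrium strategy in the interior of its set, and every payoff $\langle\x^1,A\x^2\rangle$ over norm balls. To our knowledge, the number of linear optimization steps needed without this assumption has remained open. The difficulty is that the answer to a linear query over a strongly convex set is stable only in proportion to the norm of the query. The queries that matter are Lagrange multipliers, whose norms are unknown, differ between the players, and may be zero.

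\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Condition on Payoff & Condition on Sets & Linear Optimization Steps\\
\hline
Semi-proximal mirror-prox & smooth & & $O(\epsilon^{-2})$\\
\hline
SP-FW & smooth, nonvanishing gradients & strongly convex & $O(\log(1/\epsilon))$\\
\hline
Online FW with line search & & strongly convex & $O(\epsilon^{-3})$\\
\hline
Mhammedi's online algorithm & & strongly convex & $\widetilde{O}(\epsilon^{-2})$\\
\hline
Optimistic gauge FTRL & smooth & strongly convex & $O(\epsilon^{-1})$\\
\hline
PT (this work) & defined on a simple superset & strongly convex & $O(\epsilon^{-1/2}\log\log(1/\epsilon))$\\
\hline
Lower bound (Theorem~\ref{thm3}) & bilinear & strongly convex & $\Omega(\epsilon^{-1/2})$\\
\hline
\end{tabular}
\caption{Dimension-free bounds for reaching duality gap $\epsilon$ with a Lipschitz convex-concave payoff. The first two rows are from \citet{He15} and \citet{Gidel17}. The next three follow from self-play of online algorithms, as explained in Section~\ref{sec:related}.}
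\label{table1}
\end{table}

We overcome this difficulty with an idea from projection-free online learning. \citet{WanZhang21} showed that over a strongly convex set, one FW step per round keeps up with a drifting surrogate function if its step-size is chosen by line search. They need no lower bound on the gradient, because a small gradient means a small error, while a large gradient means large progress. We apply this mechanism to a surrogate whose drift we create ourselves. It is the sum of the error of a possibly infeasible point and a penalty $s_t\|\br\|$, where $\br$ is the residual between that point and a feasible one. Raising $s_t$ harms the surrogate in proportion to $\|\br\|$, and one FW step with line search gains enough to compensate. The vertex for this step involves only multipliers bounded away from the origin, so an accelerated method can compute it. The resulting algorithm, penalty tracking (PT), needs $O(\epsilon^{-1/2}\log\log(1/\epsilon))$ linear optimization steps whether or not the payoff is smooth.

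Furthermore, PT applies to monotone variational inequalities over a product of any fixed number of strongly convex sets. For strongly monotone Lipschitz operators, restarting it gives a point within distance $\xi$ of the solution in $\widetilde{O}(\xi^{-1/2})$ steps. By adapting a construction of \citet{Grimmer26}, we show that no deterministic algorithm improves either exponent. Unlike FW, our algorithm evaluates gradients at infeasible points and needs a lower bound on the strong convexity of the sets. The first requirement is no restriction for bilinear or quadratic games.

\section{Related Work}
\label{sec:related}
This section surveys projection-free methods for games and for strongly convex sets, and then credits the tools used in our analysis.

FW for variational inequalities goes back to \citet{Hammond84}. Over general sets, \citet{JN16} and \citet{He15} designed methods with $O(1/\epsilon^2)$ linear optimization steps. \citet{Gidel17} analyzed saddle point FW (SP-FW), and pointed out that a product of two nontrivial sets is never strongly convex, so results for a single set do not cover games. \citet{Rahimi25} treated strongly monotone operators under interiority or polyhedrality conditions. Recently, \citet{Hough26} proved that FW converges for monotone $C^1$ operators. He also gave rates over a single strongly convex set, including an $O(1/T)$ FW gap after $T$ steps for cocoercive operators. \citet{Harks26} studied the polyhedral case.

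For minimizing a smooth and strongly convex function over one strongly convex set, \citet{Garber15} proved an $O(T^{-2})$ rate for FW. The optimal rate is now known to be $T^{-4}$ \citep{Grimmer26,T4}; see also \citet{Pokutta26} for randomized lower bounds. These results concern gradients of smooth objectives over a single set. Our Theorem~\ref{thm2} attains the same exponent, in squared distance, for operators that need not be gradients and over products of sets.

Bounds for games also follow by letting online algorithms play against each other. Over strongly convex sets, the $O(T^{2/3})$ regret of \citet{WanZhang21} gives $O(\epsilon^{-3})$ steps, and the $\widetilde{O}(\sqrt{T})$ regret of \citet{Mhammedi22} gives $\widetilde{O}(\epsilon^{-2})$. Moreover, follow-the-regularized-leader (FTRL) with the squared gauge as its regularizer costs one linear optimization per round \citep{ALLW18}, and this regularizer is strongly convex when the set is \citep{Molinaro20}. Combined with optimism \citep{Syrgkanis15}, it gives $O(1/\epsilon)$ steps for smooth games, which is the strongest earlier dimension-free guarantee that we know. Table~\ref{table1} collects these bounds.

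Besides the tracking argument of \citet{WanZhang21}, which builds on \citet{Garber15}, we borrow several tools. Coupling a feasible sequence with an infeasible one appears in \citet{Thekumparampil20}. Our error measure is an accuracy certificate in the sense of \citet{NOR10}, and reducing a residual by line search goes back to \citet{Gilbert66}. Our vertex oracle combines the stability of the leader over curved sets \citep{Huang17}, acceleration through optimism \citep{Wang18}, and the separate treatment of a smooth term from the rest of a problem \citep{Lan16,CLO17}.

\section{Main Results}
After fixing the setting, we define a surrogate and an oracle that controls it for multipliers away from the origin. Next, we remove this restriction by line search and state the guarantee for monotone problems. We end with strongly monotone problems and the lower bound.

\subsection{Preliminaries}
There are $n$ players, and $\E=\E^1\times\cdots\times\E^n$ is a product of finite-dimensional Euclidean spaces with norm $\|\cdot\|$. Superscripts denote blocks. We treat $n$ as fixed: in the formal statements and proofs, $O(\cdot)$ hides constants that depend only on $n$. We write $\B(\bc,\rho)$ for the closed ball with center $\bc$ and radius $\rho>0$, and $h_{\U}(\br)=\max_{\bu\in\U}\langle\bu,\br\rangle$ for the support function of a compact set $\U$. In particular, $h_{\B(\bc,\rho)}(\br)=\langle\bc,\br\rangle+\rho\|\br\|$.
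\begin{myDef}
\label{def1}
A set is $\alpha$-strongly convex if, for any two of its points $\x,\y$ and any $\theta\in[0,1]$, it contains every point within distance $\theta(1-\theta)\frac{\alpha}{2}\|\x-\y\|^2$ of $\theta\x+(1-\theta)\y$.
\end{myDef}
\begin{myDef}
An operator $g:\Y\to\E$ is $\mu$-strongly monotone if $\langle g(\x)-g(\y),\x-\y\rangle\geq\mu\|\x-\y\|^2$ for all $\x,\y\in\Y$. It is monotone if this holds with $\mu=0$.
\end{myDef}
The following two assumptions are in force throughout, and their parameters are known.
\begin{assum}
\label{assum1}
The feasible set is $\K=\K^1\times\cdots\times\K^n$, where each $\K^i\subset\E^i$ is compact and $\alpha$-strongly convex with $\alpha>0$. A point $\x_0\in\K$ is given.
\end{assum}
\begin{assum}
\label{assum2}
The operator $g$ is monotone on a closed convex set $\Y\supseteq\K$ with diameter at most $D$, whose projection $\Pi_{\Y}$ is available. For all $\x,\y\in\Y$,
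\[\|g(\x)-g(\y)\|\leq\min\left(G,\ L\|\x-\y\|+M\right).\]
\end{assum}
A typical $\Y$ is a product of Euclidean balls. Smooth problems have $M=0$, nonsmooth ones may take $L=0$, and we assume $0<G\leq LD+M$ without loss of generality. A \emph{linear optimization step} returns a maximizer of $\langle\q,\bv\rangle$ over $\bv\in\K$, which amounts to one oracle call per player.

The error of $\x\in\K$ in the variational inequality defined by $g$ is
\[\Gap(\x)=\sup_{\z\in\K}\langle g(\z),\x-\z\rangle.\]
By a \emph{convex-concave game} we mean the case in which $n=2$, $\Y=\Y^1\times\Y^2$, $f$ is convex-concave on $\Y$, and $g^1(\y)$ and $g^2(\y)$ are subgradients of $f(\cdot,\y^2)$ at $\y^1$ and of $-f(\y^1,\cdot)$ at $\y^2$, respectively.

\subsection{The Surrogate and Its Vertex Oracle}
Fix $\Delta>0$, and let $\Z=\K\cap\B(\x_0,\Delta)$ be the set of comparators. A \emph{candidate} is a pair $\omega=(\x,\pi)$, where $\x\in\K$ and $\pi$ is a finitely supported distribution on $\Y$, whose mean we denote by $\bar{\y}$. Its residual and its error are
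\[\br(\omega)=\bar{\y}-\x,\qquad e(\omega)=\max_{\z\in\Z}\sum_{\y}\pi(\y)\langle g(\y),\y-\z\rangle.\]
For a product of balls $\U=\U^1\times\cdots\times\U^n$, whose elements we call multipliers, define the surrogate
\begin{equation}
\label{eq_F}
F_{\U}(\omega)=e(\omega)+h_{\U}(\br(\omega))=e(\omega)+\sum_{i=1}^nh_{\U^i}(\br^i(\omega)).
\end{equation}
Convex combinations of candidates are taken in both components. Thus $\br$ is affine, and $e$ and $F_{\U}$ are convex. The distribution $\pi$ serves only the analysis: our algorithms store $\x$ and $\bar{\y}$, and never compute $e$.

Suppose first that no $\U^i=\B(\bc^i,\rho_i)$ contains the origin, so that $\delta_i=\|\bc^i\|-\rho_i>0$. We call $\chi(\U^i)=\rho_i^2/\delta_i$ the \emph{cost} of the ball, and set
\begin{equation}
\label{eq_par}
H=\sum_{i=1}^n\chi(\U^i),\qquad P=\Big(\sum_{i=1}^n\rho_i^2\Big)^{1/2},\qquad\|\bu\|_\ast^2=\sum_{i=1}^n\frac{\|\bu^i\|^2}{\alpha\delta_i}.
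\end{equation}
Algorithm~\ref{alg1} handles this case. Each epoch makes one linear optimization step and $m$ cheap updates. In particular, the update of $\bu_j$ is a projection onto a ball in each block.

\begin{algorithm}[t]
\caption{Vertex Oracle}
\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} balls $\U^i=\B(\bc^i,\rho_i)$ that avoid the origin, $\x_0$, $\Delta$, $\epsilon_0$
\STATE $\lambda=\max\left(2L,\frac{2P}{\Delta},\frac{12M^2}{\epsilon_0}\right)$, $N=\left\lceil2\sqrt{\frac{H}{\alpha\epsilon_0}}\right\rceil$, $m=\left\lceil\frac{8\lambda\Delta^2}{N\epsilon_0}\right\rceil$, $\eta=\frac{1}{\lambda N}$, $\gamma=\frac{3N}{\lambda}$
\STATE \textbf{Initialization:} $\w_1=\x_0$, $\bu_0=\bar{\bu}_0=\bc$, $\p_0=\mathbf{0}$
\FOR{$k=1,\cdots,N$}
\STATE $\q_k=\p_{k-1}+k\bar{\bu}_{k-1}$ and $\bv_k\in\argmax_{\bv\in\K}\langle\q_k,\bv\rangle$
\FOR{$j\in I_k=\{(k-1)m+1,\cdots,km\}$}
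\STATE $\y_j=\Pi_{\Y}\left(\w_j-\eta k(g(\w_j)+\bu_{j-1})\right)$
\STATE $\bu_j=\argmax_{\bu\in\U}\ k\langle\bu,\y_j-\bv_k\rangle-\|\bu-\bar{\bu}_{k-1}\|_\ast^2-\frac{\gamma}{2}\|\bu-\bu_{j-1}\|^2$
\STATE $\w_{j+1}=\Pi_{\Y}\left(\w_j-\eta k(g(\y_j)+\bu_j)\right)$
\ENDFOR
\STATE $\bar{\bu}_k=\frac{1}{m}\sum_{j\in I_k}\bu_j$ and $\p_k=\p_{k-1}+k\bar{\bu}_k$
\ENDFOR
\RETURN $(\x,\pi)$, where $\x=\sum_{k=1}^N\frac{2k}{N(N+1)}\bv_k$ and $\pi$ puts mass $\frac{2k}{mN(N+1)}$ on $\y_j$ for each $j\in I_k$
\end{algorithmic}
\end{algorithm}

\begin{lem}
\label{lem1}
If no $\U^i$ contains the origin, Algorithm~\ref{alg1} returns a candidate $\omega$ with $F_{\U}(\omega)\leq\epsilon_0$. It makes $N=\lceil2\sqrt{H/(\alpha\epsilon_0)}\rceil$ linear optimization steps and at most $2N+16\lambda\Delta^2/\epsilon_0$ evaluations of $g$.
\end{lem}
To bound the gap of $\x$, however, $\U$ must contain the values of $-g$. When a block of $g$ can vanish, the corresponding ball contains the origin and Lemma~\ref{lem1} does not apply.

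\subsection{Penalty Tracking with Line Search}
The ball $\B(\mathbf{0},s)$ in block $i$ contributes the penalty $s\|\br^i\|$ to (\ref{eq_F}). We start with a weight $s_1$ so small that this penalty is negligible, and raise it to a target $S$. In round $t$, let $\br_t$ be block $i$ of the residual of the current candidate $\omega_t$. We set
\begin{equation}
\label{eq_schedule}
C_t=4s_t^{3/4}S^{1/4},\qquad s_{t+1}=\sqrt{s_tC_t},\qquad\V_t=\B\left(C_t\frac{\br_t}{\|\br_t\|},\ C_t-\frac{s_t}{2}\right).
\end{equation}
The ball $\V_t$ lies in the direction of the gradient of the penalty, at distance $s_t/2$ from the origin. Solving the problem with $\V_t$ in block $i$ gives a candidate $\omega_t^\prime$, which plays the role of the FW vertex. Let $\br_t^\prime$ be block $i$ of its residual. We move toward $\omega_t^\prime$ with the step-size that minimizes the convex function
\begin{equation}
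\label{eq_ls}
\phi_t(\sigma)=s_{t+1}\|(1-\sigma)\br_t+\sigma\br_t^\prime\|-(1-\sigma)s_t\|\br_t\|-\sigma h_{\V_t}(\br_t^\prime).
\end{equation}
The analysis shows that the explicit step-size $\|\br_t\|/(\|\br_t\|+\|\br_t^\prime\|)$ may be used as well.

Algorithm~\ref{alg2} treats the players recursively. There, $\U[i\gets\V]$ denotes $\U$ with its $i$-th ball replaced by $\V$. In every call $\mathrm{PT}(i,\U)$, the first $i$ balls are still the original ones, and the other balls avoid the origin.

\begin{algorithm}[t]
\caption{Penalty Tracking, $\mathrm{PT}(i,\U)$}
\label{alg2}
\begin{algorithmic}[1]
\STATE \textbf{Shared by all calls:} the original center $\bc$ and radius $\rho$, $\x_0$, $\Delta$, $\epsilon_0$
\STATE \textbf{if} $i=0$ \textbf{then return} the output of Algorithm~\ref{alg1} on $\U$
\STATE \textbf{if} $\|\bc^i\|\geq2\rho$ \textbf{then return} $\mathrm{PT}(i-1,\U)$
\STATE $S=3\rho$, $s_1=\min\left(S,\frac{\epsilon_0}{2D}\right)$, and $\V_0=\B(s_1\ba,s_1/2)$ for any unit vector $\ba\in\E^i$
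\STATE $\omega_1=\mathrm{PT}(i-1,\U[i\gets\V_0])$ and $t=1$
\WHILE{$s_t<S$ and $\br_t=\br^i(\omega_t)$ is nonzero}
\STATE Define $C_t$, $s_{t+1}$ and $\V_t$ by (\ref{eq_schedule})
\STATE $\omega_t^\prime=\mathrm{PT}(i-1,\U[i\gets\V_t])$ and $\br_t^\prime=\br^i(\omega_t^\prime)$
\STATE $\sigma_t\in\argmin_{\sigma\in[0,1]}\phi_t(\sigma)$
\STATE $\omega_{t+1}=(1-\sigma_t)\omega_t+\sigma_t\omega_t^\prime$ and $t\gets t+1$
\ENDWHILE
\RETURN $\omega_t$
\end{algorithmic}
\end{algorithm}

The next lemma says that one step per round keeps the surrogate small, wherever the balls are centered.
\begin{lem}
\label{lem2}
Let $\bc\in\E$ and $\rho,\Delta,\epsilon>0$ be arbitrary. Let $\U=\prod_{i=1}^n\B(\bc^i,\rho)$, $\epsilon_0=\epsilon/(n+1)$ and $J=\log_2\log_2(4+\rho D/\epsilon)$. Then $\mathrm{PT}(n,\U)$ returns a candidate $\omega$ with $F_{\U}(\omega)\leq\epsilon$. The numbers of linear optimization steps and evaluations of $g$ are, respectively,
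\[Q=O\left(J^{n-1}\sqrt{\frac{\rho}{\alpha\epsilon}}+J^n\right)\quad\text{and}\quad O\left(Q+J^n\left(\frac{L\Delta^2+\rho\Delta}{\epsilon}+\frac{M^2\Delta^2}{\epsilon^2}\right)\right).\]
\end{lem}
Choosing $\U$ to cover the values of $-g$ gives our main result.
\begin{thm}
\label{thm1}
Run $\mathrm{PT}(n,\U)$ as in Lemma~\ref{lem2} with $\bc=-g(\x_0)$, $\rho=G$ and $\Delta=D$, and let $J=\log_2\log_2(4+GD/\epsilon)$. The point $\x\in\K$ that it returns satisfies $\Gap(\x)\leq\epsilon$. In a convex-concave game, it also satisfies $\DGap(\x)\leq\epsilon$. The numbers of linear optimization steps and evaluations of $g$ are, respectively,
\[Q=O\left(J^{n-1}\sqrt{\frac{G}{\alpha\epsilon}}+J^n\right)\quad\text{and}\quad O\left(Q+J^n\left(\frac{LD^2}{\epsilon}+\frac{M^2D^2}{\epsilon^2}\right)\right).\]
\end{thm}
For two players, Theorem~\ref{thm1} gives the bound in Table~\ref{table1}. The saving in linear optimization costs few extra gradients: apart from the term $Q$ and the factor $J^n$, the number of evaluations is that of mirror-prox with exact projections on a set of diameter $D$ \citep{JNT11}.

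When $M=0$, the theorem also controls the stronger FW gap. For $\z\in\K$ and $\theta\in(0,1]$, applying $\Gap(\x)\leq\epsilon$ at the point $\x+\theta(\z-\x)$ gives $\langle g(\x),\x-\z\rangle\leq\epsilon/\theta+\theta LD^2$. Hence $\max_{\z\in\K}\langle g(\x),\x-\z\rangle\leq2D\sqrt{L\epsilon}$ whenever $\epsilon\leq LD^2$. This is an $\widetilde{O}(1/T)$ FW gap after $T$ steps, over products of sets and without cocoercivity.

\subsection{Restarted PT for Strongly Monotone Operators}
Now let $M=0$, and let $g$ be $\mu$-strongly monotone with $0<\mu\leq L$. There is then a unique $\x_\ast\in\K$ such that $\langle g(\x_\ast),\z-\x_\ast\rangle\geq0$ for all $\z\in\K$. Since Lemma~\ref{lem2} charges for the radius of the balls and not for their location, we can shrink them as we approach $\x_\ast$.

Given a target distance $\xi\in(0,D)$, restarted PT begins with $\Delta=D$ and repeats the following stage while $\Delta>\xi$. It runs $\mathrm{PT}(n,\U)$ as in Lemma~\ref{lem2} with
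\begin{equation}
\label{eq_restart}
\bc=-g(\x_0),\qquad\rho=2L\Delta,\qquad\epsilon=\mu\Delta^2/16,
\end{equation}
replaces $\x_0$ with the returned point, and halves $\Delta$.
\begin{thm}
\label{thm2}
Let $J=\log_2\log_2(4+LD/(\mu\xi))$. Restarted PT ends with a point of $\K$ within distance $\xi$ of $\x_\ast$. The numbers of linear optimization steps and evaluations of $g$ are, respectively,
\[Q=O\left(J^{n-1}\sqrt{\frac{L}{\mu\alpha\xi}}+J^n\log\frac{2D}{\xi}\right)\quad\text{and}\quad O\left(Q+J^n\frac{L}{\mu}\log\frac{2D}{\xi}\right).\]
\end{thm}

\subsection{A Lower Bound}
The exponents in both theorems cannot be improved, even with unlimited access to $g$.
\begin{thm}
\label{thm3}
Fix $\alpha,G>0$ and an integer $T\geq1$. Consider a deterministic algorithm that knows $g$, $\Y$, $\alpha$ and $\x_0$, accesses $\K$ through at most $T$ linear optimization steps, and always outputs a point $\x\in\K$. Each of the following holds on some instance with $\E^i=\R^{2T}$ and $D\leq3/\alpha$ that satisfies Assumptions~\ref{assum1} and~\ref{assum2}.
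\begin{enumerate}
\item[(a)] The instance is a two-player bilinear game, and $\DGap(\x)\geq\frac{G}{770\alpha T^2}$.
\item[(b)] The instance has $n=1$, and $\Gap(\x)\geq\frac{G}{544\alpha T^2}$.
\item[(c)] The instance has $n=1$, $M=0$ and $L=\mu$, and $\|\x-\x_\ast\|\geq\frac{1}{272\alpha T^2}$.
\end{enumerate}
\end{thm}
Thus, for $D=O(1/\alpha)$ and small $\epsilon$, the deterministic dimension-free complexity of convex-concave games is $\sqrt{G/(\alpha\epsilon)}$ up to a single $\log\log$ factor. For variational inequalities over one set, it is determined up to a constant.

\section{Theoretical Analysis}
We derive Theorems~\ref{thm1} and~\ref{thm2} from Lemma~\ref{lem2}, and then prove that lemma. Lemma~\ref{lem1} and Theorem~\ref{thm3} are proved in the appendix.

\subsection{Proof of Theorem~\ref{thm1}}
Let $\omega=(\x,\pi)$ be the output and $\br=\bar{\y}-\x$ its residual. Since $\Delta=D$, we have $\Z=\K$. By Assumption~\ref{assum2}, $-g^i(\y)\in\U^i$ for every $i$ and every $\y\in\Y$. For any $\z\in\K$, we have
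\[\langle g(\z),\x-\z\rangle=\underbrace{\sum_{\y}\pi(\y)\langle g(\z),\y-\z\rangle}_{:=A}+\underbrace{\langle-g(\z),\br\rangle}_{:=B}.\]
Monotonicity gives $A\leq e(\omega)$, and $-g(\z)\in\U$ gives $B\leq h_{\U}(\br)$. Therefore $\Gap(\x)\leq F_{\U}(\omega)\leq\epsilon$ by Lemma~\ref{lem2}.

In a convex-concave game, fix $\z\in\K$ and define the convex function $\psi(\y)=f(\y^1,\z^2)-f(\z^1,\y^2)$. The two subgradient inequalities at $\y$ are
\[f(\y)-f(\z^1,\y^2)\leq\langle g^1(\y),\y^1-\z^1\rangle,\qquad f(\y^1,\z^2)-f(\y)\leq\langle g^2(\y),\y^2-\z^2\rangle.\]
Their sum is $\psi(\y)\leq\langle g(\y),\y-\z\rangle$, so $\psi(\bar{\y})\leq e(\omega)$ by Jensen's inequality. Moreover, the vector $\ba=(g^1(\x^1,\z^2),g^2(\z^1,\x^2))$ is a subgradient of $\psi$ at $\x$, and $-\ba\in\U$. Hence
\[\psi(\x)\leq\psi(\bar{\y})+\langle-\ba,\br\rangle\leq e(\omega)+h_{\U}(\br)\leq\epsilon.\]
Maximizing over $\z$ gives $\DGap(\x)\leq\epsilon$.

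The two counts follow from Lemma~\ref{lem2}, because $GD/\epsilon\leq LD^2/\epsilon+MD/\epsilon\leq LD^2/\epsilon+1+M^2D^2/\epsilon^2$. The constant term contributes $O(1)$ evaluations per call of Algorithm~\ref{alg1}, and there are at most $Q$ such calls.

\subsection{Proof of Theorem~\ref{thm2}}
We show by induction that $\|\x_0-\x_\ast\|\leq\Delta$ is preserved by each stage. It holds initially because $\Delta=D$. Consider a stage at whose start it holds, so that $\x_\ast\in\Z$, and let $\omega=(\x,\pi)$ be the output. We have
\begin{equation}
\label{thm2_eq1}
\begin{split}
e(\omega)&\geq\sum_{\y}\pi(\y)\langle g(\y),\y-\x_\ast\rangle\\
&\geq\langle g(\x_\ast),\bar{\y}-\x_\ast\rangle+\mu\|\bar{\y}-\x_\ast\|^2\\
&\geq\langle g(\x_\ast),\br\rangle+\mu\|\bar{\y}-\x_\ast\|^2
\end{split}
\end{equation}
where the second inequality uses strong monotonicity and Jensen's inequality, and the third uses $\langle g(\x_\ast),\x-\x_\ast\rangle\geq0$. From (\ref{eq_restart}) and $\|g(\x_0)-g(\x_\ast)\|\leq L\Delta$, we also have
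\begin{equation}
\label{thm2_eq2}
h_{\U}(\br)=-\langle g(\x_0),\br\rangle+2L\Delta\sum_{i=1}^n\|\br^i\|\geq-\langle g(\x_\ast),\br\rangle+L\Delta\|\br\|.
\end{equation}
Adding (\ref{thm2_eq1}) and (\ref{thm2_eq2}) and applying Lemma~\ref{lem2}, we obtain
\[\mu\|\bar{\y}-\x_\ast\|^2+L\Delta\|\br\|\leq\frac{\mu\Delta^2}{16}.\]
So $\|\bar{\y}-\x_\ast\|\leq\Delta/4$ and $\|\br\|\leq\Delta/16$. This gives $\|\x-\x_\ast\|\leq\Delta/2$ and completes the induction.

There are $\lceil\log_2(D/\xi)\rceil$ stages. Each has $\Delta>\xi$, and thus $\rho D/\epsilon\leq32LD/(\mu\xi)$, so its double logarithm in Lemma~\ref{lem2} is $O(J)$. A stage therefore makes $O(J^{n-1}\sqrt{L/(\mu\alpha\Delta)}+J^n)$ linear optimization steps. The first terms form a geometric series over the stages, which gives the bound on $Q$. The bound on evaluations follows from $(L\Delta^2+\rho\Delta)/\epsilon=48L/\mu$.

\subsection{Proof of Lemma~\ref{lem2}}
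We first prove by induction on $i$ that every call $\mathrm{PT}(i,\U)$ returns a candidate with
\begin{equation}
\label{lem2_eq1}
F_{\U}(\omega)\leq(i+1)\epsilon_0.
\end{equation}
For $i=0$, this is Lemma~\ref{lem1}. For $i\geq1$ and $\|\bc^i\|\geq2\rho$, the ball $\U^i$ avoids the origin, and the claim follows from the one for $i-1$.

In the remaining case, $\U^i\subseteq\B(\mathbf{0},S)$. Define the convex function $\Phi$ and the drifting surrogate $F_t$ by
\[\Phi(\omega)=e(\omega)+\sum_{l\neq i}h_{\U^l}(\br^l(\omega)),\qquad F_t(\omega)=\Phi(\omega)+s_t\|\br^i(\omega)\|.\]
We claim that, for every $t$,
\begin{equation}
\label{lem2_eq2}
F_t(\omega_t)\leq(i+1)\epsilon_0.
\end{equation}
For $t=1$, the hypothesis for $i-1$ gives $\Phi(\omega_1)+h_{\V_0}(\br_1)\leq i\epsilon_0$. Since $h_{\V_0}(\br_1)\geq-s_1\|\br_1\|/2$ and $\|\br_1\|\leq D$, we have $F_1(\omega_1)\leq i\epsilon_0+3s_1D/2\leq(i+1)\epsilon_0$.

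Assume that (\ref{lem2_eq2}) holds for $t$ and that round $t$ is executed. The hypothesis for $i-1$ gives $\Phi(\omega_t^\prime)+h_{\V_t}(\br_t^\prime)\leq i\epsilon_0$. By the convexity of $\Phi$ and the definition (\ref{eq_ls}), we have
\begin{equation}
\label{lem2_eq3}
\begin{split}
F_{t+1}(\omega_{t+1})&\leq(1-\sigma_t)\Phi(\omega_t)+\sigma_t\Phi(\omega_t^\prime)+s_{t+1}\|(1-\sigma_t)\br_t+\sigma_t\br_t^\prime\|\\
&\leq(i+1)\epsilon_0+\phi_t(\sigma_t).
\end{split}
\end{equation}
Because of the line search, it suffices to show that $\phi_t(\sigma)\leq0$ for $\sigma=\|\br_t\|/(\|\br_t\|+\|\br_t^\prime\|)$. If $\br_t^\prime=\mathbf{0}$, then $\sigma=1$ and $\phi_t(1)=0$. Otherwise, let
\[\ba=\frac{\br_t}{\|\br_t\|},\qquad\bb=\frac{\br_t^\prime}{\|\br_t^\prime\|},\qquad\ell=\|\ba+\bb\|,\qquad\kappa=(1-\sigma)\|\br_t\|=\sigma\|\br_t^\prime\|.\]
Since $1+\langle\ba,\bb\rangle=\ell^2/2$, we have
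\[h_{\V_t}(\bb)=C_t\langle\ba,\bb\rangle+C_t-\frac{s_t}{2}=\frac{C_t\ell^2}{2}-\frac{s_t}{2}.\]
Substituting this and $s_{t+1}=\sqrt{s_tC_t}$ into (\ref{eq_ls}) yields
\[\phi_t(\sigma)=\kappa\left(\sqrt{s_tC_t}\,\ell-\frac{s_t}{2}-\frac{C_t\ell^2}{2}\right)=-\frac{\kappa}{2}\left(\sqrt{C_t}\,\ell-\sqrt{s_t}\right)^2\leq0.\]
Together with (\ref{lem2_eq3}), this proves (\ref{lem2_eq2}). When the loop ends, $s_t\geq S$ or $\br_t=\mathbf{0}$. In both cases $h_{\U^i}(\br_t)\leq S\|\br_t\|\leq s_t\|\br_t\|$, so (\ref{lem2_eq1}) follows. Taking $i=n$ gives $F_{\U}(\omega)\leq\epsilon$.

Next, we count the rounds. Let $d_t=\log_2(S/s_t)$. Since $s_{t+1}=2s_t^{7/8}S^{1/8}$, we have
\[d_{t+1}+8=\frac{7}{8}(d_t+8),\qquad d_1=\max\left(0,\log_2\frac{6\rho D}{\epsilon_0}\right).\]
Round $t$ is executed only if $d_t>0$, which requires $t<1+\log_{8/7}(1+d_1/8)$. Hence every call makes $O(J)$ direct recursive calls, and Algorithm~\ref{alg1} is run $O(J^n)$ times.

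It remains to add up the costs. Consider the balls that one call $\mathrm{PT}(i,\U)$ passes on in block $i$. If $\|\bc^i\|\geq2\rho$, there is one ball, and its cost is at most $\rho$. Otherwise, we have
\[\chi(\V_0)=\frac{s_1}{2}\leq S,\qquad\chi(\V_t)\leq\frac{2C_t^2}{s_t}=32\sqrt{s_tS}\quad\text{for }t\geq1.\]
In every executed round, $s_t<S$ and $s_{t+1}\geq2s_t$. So in both cases, the square roots of the costs sum to $O(\sqrt{\rho})$.

There are $O(J^{n-i})$ calls with index $i$, and each ball that they pass on is used in $O(J^{i-1})$ runs of Algorithm~\ref{alg1}. For each $i$, the sum of $\sqrt{\chi(\U^i)}$ over all these runs is therefore $O(J^{n-1}\sqrt{\rho})$. A single run makes
\[N\leq1+2\sum_{i=1}^n\sqrt{\frac{\chi(\U^i)}{\alpha\epsilon_0}}\]
linear optimization steps, and summing over the runs gives the bound on $Q$.

Finally, every radius is at most $4S=12\rho$, so every run has $P=O(\rho)$ and $\lambda\Delta^2=O(L\Delta^2+\rho\Delta+M^2\Delta^2/\epsilon)$. The bound on evaluations now follows from Lemma~\ref{lem1}.

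\section{Conclusion and Future Work}
We have shown that convex-concave games over strongly convex sets can be solved with $O(\epsilon^{-1/2}\log\log(1/\epsilon))$ linear optimization steps, without smoothness or a lower bound on the gradients, and that deterministic algorithms need $\Omega(\epsilon^{-1/2})$ steps. The same method attains the optimal exponents for monotone and strongly monotone variational inequalities with a fixed number of players.

Several questions remain. We do not know whether the $\log\log$ factor is needed for two players, and the overhead of our recursion grows exponentially with the number of players. It is also open whether our $\widetilde{O}(1/T)$ bound on the FW gap can be improved, and what is achievable when $g$ may be evaluated only on $\K$.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2018)]{ALLW18}
Abernethy, J.; Lai, K.~A.; Levy, K.~Y.; and Wang, J.-K. 2018.
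Faster rates for convex-concave games. In \emph{COLT}.

\bibitem[arXiv:2612.16902(2026)]{T4}
arXiv:2612.16902. 2026.
The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets.

\bibitem[Chen et~al.(2017)]{CLO17}
Chen, Y.; Lan, G.; and Ouyang, Y. 2017.
Accelerated schemes for a class of variational inequalities. \emph{Mathematical Programming} 165.

\bibitem[Frank and Wolfe(1956)]{FW56}
Frank, M.; and Wolfe, P. 1956.
An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly} 3.

\bibitem[Garber and Hazan(2015)]{Garber15}
Garber, D.; and Hazan, E. 2015.
Faster rates for the Frank-Wolfe method over strongly-convex sets. In \emph{ICML}.

\bibitem[Gidel et~al.(2017)]{Gidel17}
Gidel, G.; Jebara, T.; and Lacoste-Julien, S. 2017.
Frank-Wolfe algorithms for saddle point problems. In \emph{AISTATS}.

\bibitem[Gilbert(1966)]{Gilbert66}
Gilbert, E.~G. 1966.
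An iterative procedure for computing the minimum of a quadratic form on a convex set. \emph{SIAM Journal on Control} 4.

\bibitem[Grimmer and Liu(2026)]{Grimmer26}
Grimmer, B.; and Liu, N. 2026.
Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.

\bibitem[Hammond(1984)]{Hammond84}
Hammond, J.~H. 1984.
\emph{Solving Asymmetric Variational Inequality Problems and Systems of Equations with Generalized Nonlinear Programming Algorithms}. Ph.D. thesis, MIT.

\bibitem[Harks(2026)]{Harks26}
Harks, T. 2026.
Last-iterate convergence of Frank-Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127.

\bibitem[He and Harchaoui(2015)]{He15}
He, N.; and Harchaoui, Z. 2015.
Semi-proximal mirror-prox for nonsmooth composite minimization. In \emph{NeurIPS}.

\bibitem[Hough(2026)]{Hough26}
Hough, M. 2026.
Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104.

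\bibitem[Huang et~al.(2017)]{Huang17}
Huang, R.; Lattimore, T.; Gy\"orgy, A.; and Szepesv\'ari, C. 2017.
Following the leader and fast rates in online linear prediction: Curved constraint sets and other regularities. \emph{Journal of Machine Learning Research} 18.

\bibitem[Juditsky and Nemirovski(2016)]{JN16}
Juditsky, A.; and Nemirovski, A. 2016.
Solving variational inequalities with monotone operators on domains given by linear minimization oracles. \emph{Mathematical Programming} 156.

\bibitem[Juditsky et~al.(2011)]{JNT11}
Juditsky, A.; Nemirovski, A.; and Tauvel, C. 2011.
Solving variational inequalities with stochastic mirror-prox algorithm. \emph{Stochastic Systems} 1.

\bibitem[Lan(2016)]{Lan16}
Lan, G. 2016.
Gradient sliding for composite optimization. \emph{Mathematical Programming} 159.

\bibitem[Mhammedi(2022)]{Mhammedi22}
Mhammedi, Z. 2022.
Exploiting the curvature of feasible sets for faster projection-free online learning. arXiv:2205.11470.

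\bibitem[Molinaro(2020)]{Molinaro20}
Molinaro, M. 2020.
Curvature of feasible sets in offline and online optimization. arXiv:2002.03213.

\bibitem[Nemirovski et~al.(2010)]{NOR10}
Nemirovski, A.; Onn, S.; and Rothblum, U.~G. 2010.
Accuracy certificates for computational problems with convex structure. \emph{Mathematics of Operations Research} 35.

\bibitem[Pokutta(2026)]{Pokutta26}
Pokutta, S. 2026.
Lower bounds for randomized linear-oracle optimization over strongly convex sets. arXiv:2610.13590.

\bibitem[Rahimi Baghbadorani et~al.(2025)]{Rahimi25}
Rahimi Baghbadorani, R.; Mohajerin Esfahani, P.; and Grammatico, S. 2025.
A Frank-Wolfe algorithm for strongly monotone variational inequalities. arXiv:2510.03842.

\bibitem[Syrgkanis et~al.(2015)]{Syrgkanis15}
Syrgkanis, V.; Agarwal, A.; Luo, H.; and Schapire, R.~E. 2015.
Fast convergence of regularized learning in games. In \emph{NeurIPS}.

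\bibitem[Thekumparampil et~al.(2020)]{Thekumparampil20}
Thekumparampil, K.~K.; Jain, P.; Netrapalli, P.; and Oh, S. 2020.
Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. In \emph{NeurIPS}.

\bibitem[Wan and Zhang(2021)]{WanZhang21}
Wan, Y.; and Zhang, L. 2021.
Projection-free online learning over strongly convex sets. In \emph{AAAI}.

\bibitem[Wang and Abernethy(2018)]{Wang18}
Wang, J.-K.; and Abernethy, J. 2018.
Acceleration through optimistic no-regret dynamics. In \emph{NeurIPS}.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem1}}
The strong convexity of the sets enters through the following standard fact, whose short proof we recall.
\begin{lem}
\label{lem3}
Let $\q\in\E^i$ be nonzero, and let $\bv$ maximize $\langle\q,\cdot\rangle$ over $\K^i$. For any $\p\in\E^i$, we have
\[h_{\K^i}(\p)-\langle\p,\bv\rangle\leq\frac{\|\p-\q\|^2}{2\alpha\|\q\|}.\]
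\end{lem}
To see this, take $\z\in\K^i$ and $\theta\in(0,1)$. By Definition~\ref{def1}, the point $\bv+\theta(\z-\bv)+\theta(1-\theta)\frac{\alpha}{2}\|\z-\bv\|^2\frac{\q}{\|\q\|}$ lies in $\K^i$. Using the optimality of $\bv$, dividing by $\theta$ and letting $\theta\to0$, we get $\langle\q,\z-\bv\rangle\leq-\frac{\alpha}{2}\|\q\|\|\z-\bv\|^2$. Hence
\[\langle\p,\z-\bv\rangle\leq\|\p-\q\|\|\z-\bv\|-\frac{\alpha}{2}\|\q\|\|\z-\bv\|^2\leq\frac{\|\p-\q\|^2}{2\alpha\|\q\|}\]
which proves Lemma~\ref{lem3}.

Now fix $\z\in\Z$ and $\bu\in\U$, and let $\sum_{k,j}$ denote the sum over $k=1,\cdots,N$ and $j\in I_k$. We decompose
\begin{equation}
\label{lem1_eq1}
\begin{split}
&\sum_{k,j}k\left(\langle g(\y_j),\y_j-\z\rangle+\langle\bu,\y_j-\bv_k\rangle\right)\\
=&\underbrace{\sum_{k,j}k\langle g(\y_j)+\bu_j,\y_j-\z\rangle}_{:=A_1}+\underbrace{\sum_{k,j}k\langle\bu-\bu_j,\y_j-\bv_k\rangle}_{:=A_2}+\underbrace{\sum_{k,j}k\langle\bu_j,\z-\bv_k\rangle}_{:=A_3}.
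\end{split}
\end{equation}
The maximum of the left side over $\z$ and $\bu$ is $\frac{mN(N+1)}{2}F_{\U}(\omega)$, so it suffices to bound the three terms.

To bound $A_1$, let $\ba_j=k(g(\y_j)+\bu_j)$ and $\bb_j=k(g(\w_j)+\bu_{j-1})$ for $j\in I_k$. The optimality conditions of the two projections, followed by Young's inequality, give
\begin{align*}
2\eta\langle\ba_j,\w_{j+1}-\z\rangle&\leq\|\w_j-\z\|^2-\|\w_{j+1}-\z\|^2-\|\w_{j+1}-\w_j\|^2,\\
2\eta\langle\bb_j,\y_j-\w_{j+1}\rangle&\leq\|\w_{j+1}-\w_j\|^2-\|\y_j-\w_{j+1}\|^2-\|\y_j-\w_j\|^2,\\
2\eta\langle\ba_j-\bb_j,\y_j-\w_{j+1}\rangle&\leq\eta^2\|\ba_j-\bb_j\|^2+\|\y_j-\w_{j+1}\|^2.
\end{align*}
Adding them, we have
\[\langle\ba_j,\y_j-\z\rangle\leq\frac{\|\w_j-\z\|^2-\|\w_{j+1}-\z\|^2-\|\y_j-\w_j\|^2}{2\eta}+\frac{\eta}{2}\|\ba_j-\bb_j\|^2.\]
By Assumption~\ref{assum2}, $k\leq N$ and $\gamma=3\eta N^2$,
\[\frac{\eta}{2}\|\ba_j-\bb_j\|^2\leq\frac{\gamma}{2}\left(L^2\|\y_j-\w_j\|^2+M^2+\|\bu_j-\bu_{j-1}\|^2\right).\]
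Since $\lambda\geq2L$ implies $\gamma L^2\leq1/\eta$, summing over $j$ yields
\begin{equation}
\label{lem1_eq2}
A_1\leq\frac{\Delta^2}{2\eta}+\frac{\gamma mNM^2}{2}+\frac{\gamma}{2}\sum_{j=1}^{mN}\|\bu_j-\bu_{j-1}\|^2.
\end{equation}

To bound $A_2$, we apply the identity $2\langle\bb-\ba,\bu-\bb\rangle=\|\bu-\ba\|^2-\|\bu-\bb\|^2-\|\bb-\ba\|^2$, in both norms, to the first-order optimality condition of $\bu_j$. This gives
\begin{align*}
k\langle\bu-\bu_j,\y_j-\bv_k\rangle\leq{}&\|\bu-\bar{\bu}_{k-1}\|_\ast^2-\|\bu-\bu_j\|_\ast^2-\|\bu_j-\bar{\bu}_{k-1}\|_\ast^2\\
&+\frac{\gamma}{2}\left(\|\bu-\bu_{j-1}\|^2-\|\bu-\bu_j\|^2-\|\bu_j-\bu_{j-1}\|^2\right).
\end{align*}
By Jensen's inequality, the first three terms on the right, summed over $j\in I_k$, are at most
\[m\left(\|\bu-\bar{\bu}_{k-1}\|_\ast^2-\|\bu-\bar{\bu}_k\|_\ast^2-\|\bar{\bu}_k-\bar{\bu}_{k-1}\|_\ast^2\right).\]
From (\ref{eq_par}), we have $\|\bu-\bc\|_\ast^2\leq H/\alpha$ and $\|\bu-\bc\|\leq P$. Telescoping then gives
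\begin{equation}
\label{lem1_eq3}
A_2\leq\frac{mH}{\alpha}+\frac{\gamma P^2}{2}-m\sum_{k=1}^N\|\bar{\bu}_k-\bar{\bu}_{k-1}\|_\ast^2-\frac{\gamma}{2}\sum_{j=1}^{mN}\|\bu_j-\bu_{j-1}\|^2.
\end{equation}

To bound $A_3$, we use $\langle\p_N,\z\rangle\leq h_{\K}(\p_N)$, $h_{\K}(\p_0)=0$ and $\langle\p_{k-1},\bv_k\rangle\leq h_{\K}(\p_{k-1})$ to obtain
\[\frac{A_3}{m}=\langle\p_N,\z\rangle-\sum_{k=1}^N\langle\p_k-\p_{k-1},\bv_k\rangle\leq\sum_{k=1}^N\left(h_{\K}(\p_k)-\langle\p_k,\bv_k\rangle\right).\]
The vector $\q_k^i$ is a positive combination of points of $\U^i$ with total weight $k(k+1)/2$, so $\|\q_k^i\|\geq k(k+1)\delta_i/2$. Moreover, $\p_k-\q_k=k(\bar{\bu}_k-\bar{\bu}_{k-1})$. Applying Lemma~\ref{lem3} to each block, we have
\begin{equation}
\label{lem1_eq4}
A_3\leq m\sum_{k=1}^N\sum_{i=1}^n\frac{k^2\|\bar{\bu}_k^i-\bar{\bu}_{k-1}^i\|^2}{\alpha k(k+1)\delta_i}\leq m\sum_{k=1}^N\|\bar{\bu}_k-\bar{\bu}_{k-1}\|_\ast^2.
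\end{equation}

When (\ref{lem1_eq2}), (\ref{lem1_eq3}) and (\ref{lem1_eq4}) are substituted into (\ref{lem1_eq1}), the sums of squared differences cancel. Dividing by $mN(N+1)/2\geq mN^2/2$ and inserting $\eta$ and $\gamma$, we get
\[F_{\U}(\omega)\leq\frac{\lambda\Delta^2+3P^2/\lambda}{mN}+\frac{3M^2}{\lambda}+\frac{2H}{\alpha N^2}\leq\frac{\epsilon_0}{4}+\frac{\epsilon_0}{4}+\frac{\epsilon_0}{2}\]
where the first term is bounded using $3P^2/\lambda\leq\lambda\Delta^2$ and $mN\geq8\lambda\Delta^2/\epsilon_0$, and the other two using the choices of $\lambda$ and $N$.

The algorithm makes one linear optimization step per epoch, and $2mN\leq2N+16\lambda\Delta^2/\epsilon_0$ evaluations of $g$ in total. This completes the proof.

\section{Proof of Theorem~\ref{thm3}}
The sets, the weights $\sqrt{2t}$ and the thresholding argument below are due to \citet{Grimmer26}. We give a full proof because we need a bound on the distance to a known feasible point.

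For $\w\in\R^{2T}$ with positive entries, define
\[\K_{\w}=\Big\{\x\in\R^{2T}\ \Big|\ \frac{1}{2}\|\x\|^2+\sum_{j=1}^{2T}w_j|x_j|\leq1\Big\}.\]
Writing $|x_j|$ as a maximum over two signs shows that $\K_{\w}$ is an intersection of balls of radius $\sqrt{2+\|\w\|^2}$. A ball of radius $R$ is $(1/R)$-strongly convex, and Definition~\ref{def1} is preserved under intersection. By the KKT conditions, for $\q\neq\mathbf{0}$ the maximizer of $\langle\q,\cdot\rangle$ over $\K_{\w}$ has entries $\operatorname{sign}(q_j)\max(0,\tau|q_j|-w_j)$, where $\tau>0$ is the unique solution of
\begin{equation}
\label{thm3_eq1}
\sum_{j=1}^{2T}\max(0,\tau^2q_j^2-w_j^2)=2.
\end{equation}

We take $\x_0=\mathbf{0}$, assume without loss of generality that exactly $T$ queries are made, and choose the weights as the queries arrive. At the $t$-th query $\q$, we assign the weight $\sqrt{2t}$ to an unassigned coordinate $j_t$ with the largest $|q_j|$. A zero query is answered by $\mathbf{0}$. For a nonzero query, consider any completion of $\w$ in which the remaining weights are at least $\sqrt{2t+2}$. Equation (\ref{thm3_eq1}) implies $\tau^2q_{j_t}^2\leq2t+2$, so every remaining coordinate has $\tau|q_j|\leq w_j$. These coordinates vanish both in (\ref{thm3_eq1}) and in the maximizer. Hence $\tau$ and the maximizer are the same for all such completions, and we return this maximizer.

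After $T$ queries, a set $I$ of $T$ coordinates is unassigned. Let $W=\sqrt{2T+2}\leq2\sqrt{T}$. Let $\w$ assign the weight $W$ to all of $I$, and let $\w^\prime$ assign $8W$ instead. Both $\K_{\w}$ and $\K_{\w^\prime}$ are consistent with every answer. The algorithm therefore has the same output $\x$ on both, and feasibility forces $\x\in\K_{\w^\prime}$. In particular, $\sum_{j\in I}x_j\leq1/(8W)$.

Let $\bb$ be the vector whose entries all equal $1/(4TW)$, which does not depend on the queries. We have $\sum_jw_jb_j\leq1/2$ and $\|\bb\|^2\leq1$, so $\bb\in\K_{\w}$. By the Cauchy-Schwarz inequality,
\[\|\x-\bb\|\geq\frac{1}{\sqrt{T}}\sum_{j\in I}(b_j-x_j)\geq\frac{1}{8W\sqrt{T}}\geq\frac{1}{16T}.\]
Moreover, $2+\|\w\|^2\leq2+\|\w^\prime\|^2=2+129T(T+1)\leq(17T)^2$. We now scale the whole construction, including $\bb$, by $1/(17\alpha T)$. Both sets become $\alpha$-strongly convex subsets of $\B(\mathbf{0},1/\alpha)$. Let $\K^1$ be the scaled copy of $\K_{\w}$, and let $\Y^1=\B(\mathbf{0},1/\alpha)$. If the rest of the instance is fixed before the queries, we conclude that
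\begin{equation}
\label{thm3_eq2}
\bb\in\K^1\qquad\text{and}\qquad\|\x^1-\bb\|\geq\frac{1}{272\alpha T^2}.
\end{equation}

For (a), let $\K^2=\Y^2=\B(\mathbf{0},1/\alpha)$, $D=2\sqrt{2}/\alpha$, $L=G/D$ and $f(\x^1,\x^2)=L\langle\x^1-\bb,\x^2\rangle$. The operator $g(\x)=L(\x^2,\bb-\x^1)$ satisfies Assumption~\ref{assum2} with $M=0$, and
\[\DGap(\x)\geq\max_{\z^2\in\K^2}f(\x^1,\z^2)-f(\bb,\x^2)=\frac{G}{2\sqrt{2}}\|\x^1-\bb\|.\]

For (b), let $g(\y)$ be a subgradient of $\frac{G}{2}\|\y-\bb\|$, so that Assumption~\ref{assum2} holds with $L=0$ and $M=G$. Taking $\z=\bb+\theta(\x-\bb)$ with $\theta\downarrow0$ gives $\Gap(\x)\geq\frac{G}{2}\|\x-\bb\|$.

For (c), let $g(\y)=\frac{G\alpha}{2}(\y-\bb)$, for which $L=\mu$ and $\x_\ast=\bb$.

In each case, the stated bound follows from (\ref{thm3_eq2}).

\end{document}
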